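# The Error of OBDA Approximations: Guarantees and a Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In ontology-based data access (OBDA), an ontology that exceeds $\textit{DL-Lite}_{\mathcal R}$ can be partly compiled into the mapping. When no exact compilation exists, one settles for a sound approximation, but soundness says nothing about how much is lost. We say that an approximation has error at most $\varepsilon$ if, on every database, it returns all answers that remain after deleting a suitable $\varepsilon$-fraction of the individuals. We study this error for specifications whose mappings consist of unions of conjunctive queries (UCQs).

Every such specification with a Horn-$\mathcal{ALCHIQ}$ TBox in normal form has $\textit{DL-Lite}_{\mathcal R}$ approximations of arbitrarily small error, for all conjunctive queries at once. For a $\mathcal{SHI}$ TBox and a fixed UCQ, first-order queries achieve arbitrarily small error if and only if the certain answers are definable in monadic Datalog. Moreover, the least error achievable by unions of joins with $k$ variables behaves in one of four ways. It is eventually zero, $k^{-\Theta(1)}$, $(\log k)^{-\Theta(1)}$, or bounded away from zero. We characterize each case and show that, for $\mathcal{ALCHI}$, it is decidable which one holds.

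## 1 Introduction

Ontology-based data access lets users query relational sources in the vocabulary of an ontology, to which the sources are tied by a mapping. To leave query evaluation to the database engine, the ontology is usually written in $\textit{DL-Lite}_{\mathcal R}$, the logic behind OWL 2 QL (Calvanese et al. 2007). Botoeva et al. (2016) observed that the mapping can take over the work of axioms outside this language. Their method translates a Horn ontology into Datalog and unfolds the program into mapping assertions. If the unfolding does not end, it is cut at some depth $k$, which gives a sound approximation. How good this approximation is, and whether another mapping could do better, is left open.

As an example, suppose that a bank flags every account that receives money from a flagged account:
$$\exists\mathsf{paidBy}.\mathsf{Flagged}\sqsubseteq\mathsf{Flagged}.$$
A mapping can follow chains of up to $k$ payments. On one long chain it misses almost all answers, so counting missed answers gives no useful worst-case bound. There is, however, a guarantee of a different kind. Group the accounts by their distance from the initially flagged ones. One of the groups at distances $1,\dots,k$ contains at most a $1/k$ fraction of all accounts. Once this group is deleted, every remaining answer is one that the mapping has found. So the system returns only correct answers, and it returns all exact answers of a nearly identical database.

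The aim of this paper is to determine when mappings can give such a guarantee, and at what cost. Throughout, the mapping of the given specification consists of UCQs. We first show that the guarantee extends to Horn-$\mathcal{ALCHIQ}$ TBoxes in normal form. Unfolding to depth $k$ has error $O(1/k)$, and one deleted set serves all conjunctive queries.

Our main result concerns a fixed UCQ over a $\mathcal{SHI}$ ontology, where disjunction and transitivity are available. Its certain answers have sound first-order (FO) approximations of arbitrarily small error *exactly when they are definable in monadic Datalog*. The number of variables that a join needs to reach error $\varepsilon$ is

- bounded, if the certain answers are definable by a UCQ;
- otherwise polynomial in $1/\varepsilon$, if they have a piecewise linear monadic program;
- otherwise exponential in a power of $1/\varepsilon$, if they have a monadic program.

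In all remaining cases, there is a positive error below which no FO query can go. The classification holds for every query that is closed under homomorphisms and definable in monadic second-order logic (MSO). For $\mathcal{ALCHI}$ we also show that it is decidable.

Earlier work on approximating ontologies (Pan and Thomas 2007; Console et al. 2014) and ontology-mediated queries (Haga et al. 2021) compares approximations by logical strength. Exact rewritability has been studied by Bienvenu et al. (2014), Feier, Kuusisto, and Lutz (2019), and Lutz and Sabellek (2022). The closest quantitative results come from robust constraint satisfaction. There, problems of width one admit robust algorithms based on linear programming, and polynomial and exponential losses are distinguished (Kun et al. 2012; Dalmau and Krokhin 2013). Distance between databases also underlies the property testing of queries (Chen and Yoshida 2019), which Adler et al. (2026) extend to path queries and to classes of monadic Datalog programs. Those works ask what an optimization or sampling algorithm can achieve. We ask what a fixed query can achieve, for all answer tuples together.

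The paper is organized as follows. Section 2 fixes notation and Section 3 defines the error. Section 4 treats Horn ontologies, Section 5 presents the classification, and Section 6 addresses its decidability. Section 7 concludes. Full proofs are in the appendix.

## 2 Preliminaries

### 2.1 Ontologies

We use the standard semantics of description logics, with the unique name assumption. A *role* $R$ is a role name or its inverse. A $\textit{DL-Lite}_{\mathcal R}$ TBox consists of inclusions and disjointness axioms between roles and between concepts of the form $A$ or $\exists R$.

A Horn-$\mathcal{ALCHIQ}$ TBox *in normal form* consists of role inclusions, role disjointness axioms, and inclusions $A_1\sqcap\dots\sqcap A_n\sqsubseteq C$. Here the $A_i$ are concept names, and $C$ is $\bot$, $A$, $\exists R.A$, $\forall R.A$ or ${\le}1R.A$, with $A$ a concept name or $\top$. We allow $n=0$ for the last two forms.

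An $\mathcal{ALCHI}$ TBox consists of role inclusions and arbitrary inclusions between concepts built with $\neg,\sqcap,\sqcup,\exists R$ and $\forall R$. A $\mathcal{SHI}$ TBox may also declare roles transitive.

### 2.2 OBDA and Mappings

A *schema* $\mathcal S$ is a finite set of relation symbols of positive arity. A *database* $D$ is a finite set of facts over $\mathcal S$, and $\mathrm{dom}(D)$ is the set of individuals occurring in it. We write $D[Y]$ for the restriction of $D$ to $Y$, and $D-X$ for $D[\mathrm{dom}(D)\setminus X]$.

An *OBDA specification* is a triple $\mathcal P=\langle\mathcal T,\mathcal M,\mathcal S\rangle$. The mapping $\mathcal M$ is a finite set of assertions $\varphi(\vec x)\leadsto N(\vec x)$, with $\varphi$ an FO query over $\mathcal S$ and $N$ a concept or role name of $\mathcal T$. Queries contain no constants, and equality is the only built-in predicate. We speak of a *UCQ mapping* if every $\varphi$ is a UCQ. Other source queries can be accommodated by regarding their results as the database, as Botoeva et al. (2016) do.

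Applying $\mathcal M$ to $D$ gives the virtual ABox $\mathcal A_{\mathcal M,D}$. For a conjunctive query (CQ) or UCQ $q$, the set $\mathit{cert}(q,\mathcal P,D)$ consists of the tuples of individuals of this ABox that satisfy $q$ in all models of $\langle\mathcal T,\mathcal A_{\mathcal M,D}\rangle$.

### 2.3 Queries over the Sources

An $n$-ary *query* $Q$ assigns a set $Q(D)\subseteq\mathrm{dom}(D)^n$ to each database. It is *homomorphism-closed* if every homomorphism $D\to D'$ maps $Q(D)$ into $Q(D')$. It is *admissible* if it is also MSO-definable. A Boolean homomorphism-closed query that holds in the empty database holds everywhere. We count it as a UCQ and disregard it in the proofs.

A *monadic program* is a Datalog program without inequalities in which all intensional (IDB) predicates are unary, except for a goal predicate that occurs in no rule body. It is *piecewise linear* if the IDB predicates can be given levels such that, in each rule, no body atom has a higher level than the head and at most one has the same level (cf. Afrati, Gergatsoulis, and Toni 2003).

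## 3 An OBDA Approximation Framework

Following Botoeva et al. (2016), $\mathcal P'=\langle\mathcal T',\mathcal M',\mathcal S\rangle$ is a *sound CQ-approximation* of $\mathcal P$ in $\textit{DL-Lite}_{\mathcal R}$ if $\mathcal T'$ is a $\textit{DL-Lite}_{\mathcal R}$ TBox whose signature includes that of $\mathcal T$, and $\mathit{cert}(q,\mathcal P',D)\subseteq\mathit{cert}(q,\mathcal P,D)$ for all $D$ and all CQs $q$ over the signature of $\mathcal T$. We add a measure of quality.

**Definition 1.** A sound CQ-approximation $\mathcal P'$ of $\mathcal P$ has *error at most $\varepsilon$* on a class of CQs if every database $D$ has a set $X\subseteq\mathrm{dom}(D)$ with $|X|\le\varepsilon|\mathrm{dom}(D)|$ such that, for all $q$ in the class,
$$\mathit{cert}(q,\mathcal P,D-X)\subseteq\mathit{cert}(q,\mathcal P',D).$$
Likewise, a query $Q'$ *approximates $Q$ with error at most $\varepsilon$* if every $D$ has such a set $X$ with $Q(D-X)\subseteq Q'(D)\subseteq Q(D)$.

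The system runs on the whole database, and $X$ appears only in the analysis. In particular, it returns every answer that cannot be destroyed by deleting an $\varepsilon$-fraction of the individuals.

To measure cost, we bound the number of variables in a join. For homomorphism-closed $Q$, let
$$Q_k(D)=\bigcup_{|Y|\le k}Q(D[Y]).$$
This is a UCQ with at most $k$ variables per disjunct. It contains every sound UCQ of this kind, even if inequalities are allowed.

**Definition 2.** $e_Q(k)$ is the least $\varepsilon$ such that $Q_k$ approximates $Q$ with error at most $\varepsilon$.

Thus $e_Q(k)$ is the best error that any method can obtain with unions of joins on $k$ variables.

## 4 Approximating Horn-$\mathcal{ALCHIQ}$ Specifications

Let $\mathcal P=\langle\mathcal T,\mathcal M,\mathcal S\rangle$ have a Horn-$\mathcal{ALCHIQ}$ TBox in normal form and a UCQ mapping. We use a variant of the construction of Botoeva et al. (2016). As in Eiter et al. (2012), it records sets of roles, because number restrictions can merge successors.

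A *label* is a set $t$ of concept names of $\mathcal T$ whose conjunction is satisfiable and implies no concept name outside $t$. A *transition* of $t$ is a pair $(\rho,t')$ of a nonempty set of roles and a set of concept names, maximal under componentwise inclusion with the following property: in every model of $\mathcal T$, every element satisfying $t$ is related by all roles in $\rho$ to some element satisfying $t'$. Then $t'$ is a label too.

The $\textit{DL-Lite}_{\mathcal R}$ TBox $\mathcal T^\circ$ uses fresh concept names $A_t$ and $A_\bot$. It contains

- $A_t\sqsubseteq B$, for each label $t$ and each $B\in t$;
- $A_t\sqsubseteq\exists P$, $\exists P^-\sqsubseteq A_{t'}$, and $P\sqsubseteq R$ for $R\in\rho$, with a fresh role name $P$ for each label $t$ and each of its transitions $(\rho,t')$;
- $A_\bot\sqcap A_\bot\sqsubseteq\bot$, and $N\sqsubseteq N$ for each name $N$ of $\mathcal T$.

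For the mapping, let $\mathcal A=\mathcal A_{\mathcal M,D}$ and let $a,b,b'$ range over its individuals, not necessarily distinct. Put $t_0(a)=\emptyset$ and
$$F_i(Y)=\mathcal A[Y]\cup\{B(b)\mid b\in Y,\ B\in t_i(b)\},$$
$$t_{i+1}(a)=\{B\mid\langle\mathcal T,F_i(\{a,b\})\rangle\models B(a)\text{ for some }b\},$$
where $B$ ranges over the concept names of $\mathcal T$. The mapping $\mathcal M_k$ extends $\mathcal M$ so as to generate

- $A_t(a)$, if $t\subseteq t_k(a)$;
- $P(a,b)$, if $P$ is a role name of $\mathcal T$ and $\langle\mathcal T,F_k(\{a,b\})\rangle\models P(a,b)$;
- $A_\bot(a)$, if some $\langle\mathcal T,F_k(\{a,b,b'\})\rangle$ is inconsistent.

For each pattern of equalities among $a,b,b'$, these are computable monotone conditions on finitely many atoms. By induction on $k$, they are UCQs with inequalities, with $2^{O(k)}$ variables per disjunct for fixed $\mathcal P$.

**Theorem 3.** *Let $\mathcal P$ have a UCQ mapping and a Horn-$\mathcal{ALCHIQ}$ TBox $\mathcal T$ in normal form with $c$ concept names. For every $k\ge1$, the specification $\mathcal P_k=\langle\mathcal T^\circ,\mathcal M_k,\mathcal S\rangle$ is a sound CQ-approximation of $\mathcal P$ with error at most $c/k$ on the class of all CQs over the signature of $\mathcal T$.*

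The proof works for arbitrary nonnegative weights on individuals. If each individual is weighted by the number of facts containing it, the deletion removes at most a fraction $\alpha c/k$ of the facts, where $\alpha$ is the largest arity in $\mathcal S$.

## 5 Classifying the Error

We now allow disjunction and transitivity, and consider one query at a time. Write $Q_{\mathcal P,q}$ for the query $D\mapsto\mathit{cert}(q,\mathcal P,D)$.

**Lemma 4.** *If $\mathcal P$ has a $\mathcal{SHI}$ TBox and a UCQ mapping, and $q$ is a UCQ, then $Q_{\mathcal P,q}$ is admissible.*

The following is our main result.

**Theorem 5.** *Let $Q$ be an admissible query of any arity. Exactly one of the following holds, where $d\ge1$, $\varepsilon_0>0$ and the implied constants depend on $Q$.*

1. *$Q$ is a UCQ, and $e_Q(k)=0$ for all large $k$.*
2. *$Q$ is not a UCQ but is definable by a piecewise linear monadic program, and $\Omega(1/k)\le e_Q(k)\le O(k^{-1/d})$.*
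3. *$Q$ is definable by a monadic program but not by a piecewise linear one, and $\Omega((\log k)^{-d})\le e_Q(k)\le O(1/\log k)$.*
4. *$Q$ is not definable by a monadic program, and $e_Q(k)\ge\varepsilon_0$ for all $k$.*

The upper bounds come from deleting the individuals that change in one lightly used round of the program, in the spirit of the shifting technique of Baker (1994).

The lower bounds in cases 3 and 4 share one construction. We take a database with an answer that is hard to derive, and color its individuals by what can be derived about them. We then glue many copies of the database together at random, identifying only individuals of the same color. Small parts of the result are tree-like, and the colors ensure that they do not yield the copied answers. Yet some copy survives unless half of some color class is deleted. The number of colors is constant in case 4 and polylogarithmic in $k$ in case 3.

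**Example 6.** Let all names be mapped directly to source relations. Each case then arises from a single axiom.

| TBox | Query | Case | $e_Q(k)$ for large $k$ |
|---|---|---|---|
| $B\sqcap\exists R.C\sqsubseteq A$ | $A(x)$ | 1 | $0$ |
| $\exists R.A\sqsubseteq A$ | $A(x)$ | 2 | $\Theta(1/k)$ |
| $\exists R.A\sqcap\exists S.A\sqsubseteq A$ | $A(x)$ | 3 | $\Theta(1/\log k)$ |
| $R$ is transitive | $R(x,y)$ | 4 | $\Theta(1)$ |

The third query is PTime-complete and the fourth is in NLogSpace. So approximability does not follow data complexity. ∎

Mappings may use negation and universal quantification. This does not lower the attainable error.

**Theorem 7.** *Let $Q$ be homomorphism-closed. If an FO query approximates $Q$ with error at most $\varepsilon$, then $e_Q(k)\le\varepsilon$ for some $k$.*

Hence an admissible query has FO approximations of arbitrarily small error if and only if it is definable by a monadic program.

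The certain answers to a CQ under a $\textit{DL-Lite}_{\mathcal R}$ specification are FO-definable over the sources (Calvanese et al. 2007). Therefore the bound in case 4 applies to every sound CQ-approximation in $\textit{DL-Lite}_{\mathcal R}$, whatever its TBox and mapping. In particular, Theorem 3 cannot be extended to Horn-$\mathcal{SHIQ}$. For queries without existential variables, we obtain a characterization of whole specifications.

**Corollary 8.** *Let $\mathcal P$ have a $\mathcal{SHI}$ TBox $\mathcal T$ and a UCQ mapping. The following are equivalent.*

1. *For every $\varepsilon>0$, $\mathcal P$ has a sound CQ-approximation in $\textit{DL-Lite}_{\mathcal R}$ with error at most $\varepsilon$ on the quantifier-free CQs over the signature of $\mathcal T$.*
2. *For every name $N$ of $\mathcal T$, the query $Q_{\mathcal P,N(\vec x)}$ is definable by a monadic program.*

## 6 Deciding Approximability

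Without transitivity, the classification is effective.

**Theorem 9.** *Given a specification $\mathcal P$ with an $\mathcal{ALCHI}$ TBox and a UCQ mapping, and a UCQ $q$, one can decide which case of Theorem 5 holds for $Q_{\mathcal P,q}$.*

Feier, Kuusisto, and Lutz (2019) showed that FO-rewritability and monadic Datalog rewritability are decidable for monadic disjunctive Datalog. For non-Boolean queries they work with programs that carry the answer tuple as a parameter. Approximability corresponds to programs without parameters, so we give a separate argument. It reduces the problem to databases of bounded treewidth, on which we decide whether rules of bounded size suffice.

## 7 Conclusions

We have given a worst-case guarantee for compiling Horn-$\mathcal{ALCHIQ}$ ontologies into mappings. For UCQs over $\mathcal{SHI}$ specifications with UCQ mappings, we have shown that monadic Datalog is the exact limit of such guarantees, and that the error follows one of four patterns.

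Several questions remain: *(i)* the exact exponents in Theorem 5, and in particular whether the error in case 3 is always $\Theta(1/\log k)$; *(ii)* the complexity of the problem in Theorem 9, for which our proof gives no bound; *(iii)* a classification with number restrictions, where closure under homomorphisms fails; and *(iv)* a version of Corollary 8 for all CQs at once.

## A Appendix

In the proofs, a *structure* is a finite $\mathcal S$-structure that may have isolated elements. Queries ignore such elements. A *witness* for $Q$ is a pair $(D,\vec a)$ with $\vec a\in Q(D)$. Homomorphisms between structures with distinguished tuples must respect these tuples.

### A.1 Proof of Theorem 3

Let $\mathcal A=\mathcal A_{\mathcal M,D}$. The ABox $\mathcal A_{\mathcal M_k,D}$ has the same individuals as $\mathcal A$.

*Soundness.* By induction, $\langle\mathcal T,\mathcal A\rangle$ entails every $F_i(Y)$. Take a model of $\langle\mathcal T,\mathcal A\rangle$. Interpret $A_t$ as the conjunction of $t$, and $A_\bot$ as empty. Interpret the role for a transition $(\rho,t')$ as the set of pairs related by all of $\rho$ whose second element satisfies $t'$. This gives a model of $\langle\mathcal T^\circ,\mathcal A_{\mathcal M_k,D}\rangle$, and soundness follows.

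*The deleted set.* If some $A_\bot(a)$ is generated, then $\mathcal P_k$ returns all tuples and we take $X=\emptyset$. Otherwise, every $F_i(Y)$ with $i\le k$ and $|Y|\le3$ is consistent with $\mathcal T$.

The sets $t_i(a)$ grow with $i$. So each individual belongs to at most $c$ of the sets
$$X_i=\{a\mid t_{i+1}(a)\ne t_i(a)\},\qquad 0\le i<k.$$
Fix $i$ with $|X_i|\le c|\mathrm{dom}(D)|/k$, and let $X=X_i$. For $a\notin X$, the set $t_i(a)$ is a label that contains the concept names asserted for $a$.

*A model of what remains.* We build an interpretation $\mathcal J$ in which each element satisfies exactly the concept names in its label. Start with the individuals $a\notin X$, labeled $t_i(a)$. Put in $P(a,b)$ whenever $\langle\mathcal T,F_i(\{a,b\})\rangle$ entails it.

Then proceed level by level. For an element $u$ with label $t$ and each transition $(\rho,t')$ of $t$, add a child with label $t'$, related to $u$ by exactly $\rho$. Omit this child if $u$ is already related by all of $\rho$ to an individual, or to its parent, whose label includes $t'$. If no individuals remain, take a single element with no facts. This is a model of $\mathcal T$ that satisfies no CQ, and there is nothing more to show.

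Axioms with right-hand side $\bot$ or $A$ hold in $\mathcal J$ by the definition of labels. Existential restrictions hold because each one extends to a transition. Universal restrictions and role axioms concern a single edge. Between individuals $a,b$, they hold because $a,b\notin X$ and $F_i(\{a,b\})$ is consistent. Between parent and child, they hold because $t$ is a label and $(\rho,t')$ is maximal.

Suppose that a restriction ${\le}1R.A$ applies to $u$, and that $u$ has distinct $R$-successors $v,v'$ in $A$. If all three are individuals, then $F_i(\{u,v,v'\})$ is inconsistent. So we may assume that $v$ is a child of $u$, created for $(\rho,t')$. There are three cases.

- The element $v'$ is another child. The successors required by the two transitions coincide in every model. By maximality the transitions are equal, a contradiction.
- Both $u$ and $v'$ are individuals. In every model of $\langle\mathcal T,F_i(\{u,v'\})\rangle$, the successor required by $(\rho,t')$ is $v'$. Hence $\mathcal J$ relates $u$ to $v'$ by $\rho$, and $t'\subseteq t_i(v')$. So $v$ would have been omitted.
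- The element $v'$ is the parent of $u$. Let it have label $s$, and let $u$ be created for $(\rho_0,t)$. In every model, an element $x$ satisfying $s$ has a $(\rho_0,t)$-successor, whose $(\rho,t')$-successor must be $x$. Thus $t'\subseteq s$, and $\rho_0$ contains the inverses of all roles in $\rho$ by maximality. Again $v$ would have been omitted.

So $\mathcal J$ is a model of $\mathcal T$ and of $\mathcal A-X$, which includes $\mathcal A_{\mathcal M,D-X}$.

Finally, $\mathcal J$ maps homomorphically into every model of $\langle\mathcal T^\circ,\mathcal A_{\mathcal M_k,D}\rangle$. Fix the individuals and follow the fresh roles, sending each element with label $t$ into $A_t$. A tuple in $\mathit{cert}(q,\mathcal P,D-X)$ satisfies $q$ in $\mathcal J$, and hence belongs to $\mathit{cert}(q,\mathcal P_k,D)$. ∎

### A.2 Proof of Lemma 4

For an interpretation $\mathcal J$, let $\mathcal J^+$ be its closure under the role inclusions and transitivity axioms. Suppose that $h$ maps a nonempty ABox $\mathcal A$ homomorphically into a model $\mathcal I$ of $\mathcal T$ that refutes $q(h(\vec a))$. Form $\mathcal J$ by attaching to each individual $b$ a fresh copy of $\mathcal I$, identifying $b$ with the copy of $h(b)$.

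The natural map $\mathcal J^+\to\mathcal I$ is a homomorphism that also reflects concept names. Every edge at the image of an element lifts to an edge at that element, within its own copy. By induction, each element satisfies the same concepts as its image. So $\mathcal J^+$ is a model of $\langle\mathcal T,\mathcal A\rangle$ that refutes $q(\vec a)$. For empty $\mathcal A$, the model $\mathcal I$ itself serves. A homomorphism of databases induces one of virtual ABoxes, so $Q_{\mathcal P,q}$ is homomorphism-closed.

The construction also shows that, for nonempty $\mathcal A$, a tuple $\vec a$ of individuals is not a certain answer exactly when one can attach pointed interpretations to the individuals so that the closure satisfies $\mathcal T$ and refutes $q(\vec a)$. This condition is an MSO property of the interpretation before closure.

By the composition theorem for generalized sums (Shelah 1975; see Makowsky 2004), it is equivalent to an MSO property of $(\mathcal A,\vec a)$, expanded by the partition of the individuals according to the MSO theories, of some fixed quantifier rank, of the attached interpretations. There are finitely many such theories, so we can quantify existentially over the partition. Negating, treating the empty ABox separately, and substituting the source queries gives an MSO definition of $Q_{\mathcal P,q}$. ∎

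### A.3 Proof of Theorem 5

Fix an admissible $n$-ary query $Q$, defined on structures by an MSO formula of quantifier rank $r$. The *type* of a structure with a distinguished tuple is its MSO theory of rank $r$. Let $\Theta$ be the finite set of types with one distinguished element.

For $m\ge2$, we define *$m$-assemblies* inductively. Take

- a structure $F$ with at most $m$ elements, called the *top block*, and a distinguished tuple $\vec x$ in it;
- elements $y_1,\dots,y_s$ of $F$, not necessarily distinct, with $0\le s\le m$;
- $m$-assemblies $(G_1,g_1),\dots,(G_s,g_s)$, each with one distinguished element.

Form the disjoint union and identify each $g_i$ with $y_i$. By the composition theorem, the type of the result is determined by $(F,\vec x,\vec y)$ and the types of the $(G_i,g_i)$.

An assembly comes with a tree of blocks. Its *Strahler number* is $0$ if $s=0$. Otherwise it is the largest Strahler number of the $G_i$, increased by one if this value occurs at least twice. It is monotone in the numbers of the $G_i$, and an assembly with Strahler number $j$ has at least $2^j$ blocks.

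For $d\in\mathbb N\cup\{\infty\}$, call $(D,\vec a)$ *$(m,d)$-supported* if some witness that is an $m$-assembly with Strahler number at most $d$ maps to it.

The next lemma adapts the canonical programs of Feder and Vardi (1998). For the stratification of such programs by non-linearity, see Carvalho, Dalmau, and Krokhin (2010).

**Lemma 10.** *(a) $Q$ is definable by a monadic program iff, for some $m$, all witnesses are $(m,\infty)$-supported. (b) If all witnesses are $(m,d)$-supported for some $m$ and finite $d$, then $Q$ is definable by a piecewise linear monadic program.*

*Proof.* Suppose that a monadic program defines $Q$ and has at most $m$ variables and $m$ body atoms per rule. Unfolding a derivation, with fresh variables for each rule application, gives an $m$-assembly. This assembly is a witness and maps to the derived answer.

Conversely, define a program $\Pi_m$ with a predicate $T_\sigma$ for each type $\sigma\in\Theta$ of an $m$-assembly. For each choice of $(F,\vec x,\vec y)$ and of such types $\sigma_1,\dots,\sigma_s$, use the body
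$$F,\ T_{\sigma_1}(y_1),\dots,T_{\sigma_s}(y_s).$$
Give it the head $T_\sigma(x)$ if $\vec x$ is a single element $x$ and the resulting type is $\sigma$. Give it the head $\mathsf{goal}(\vec x)$ if the resulting type is that of a witness. Variables in no body atom range over the domain, which a non-recursive predicate can express.

Then $\Pi_m$ returns exactly the $(m,\infty)$-supported tuples. These belong to $Q$ by closure under homomorphisms, which proves (a).

For (b), use predicates $T_{\sigma,j}$ with $j\le d$ that also record the Strahler number. No body atom has a larger index $j$ than the head, and at most one has the same index. ∎

A *forest cover* of $(W,\vec w)$ is a finite family of substructures, called *pieces*, with three properties. Every fact lies in a piece, a designated top piece contains $\vec w$, and the bipartite incidence graph of pieces and elements is acyclic. Its *width* is the largest number of elements in a piece. The blocks of an $m$-assembly form a forest cover of width at most $m$. Let $\gamma=2(|\mathcal S|+1)$.

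**Lemma 11.** *Let $W$ have $k\ge1$ elements, and let $(W,\vec w)$ have a forest cover of width at most $m$, where $m\ge2$. Then $(W,\vec w)$ is an $m$-assembly with at most $\gamma k$ blocks. Each block is a piece or has no facts. If the top piece is nonempty, it is the top block.*

*Proof.* Discard, one at a time, the non-top pieces all of whose facts occur in other pieces. At most $|\mathcal S|$ non-top one-element pieces then remain at each element. If the top piece is empty, put any element into it.

Add two-element pieces without facts until the incidence graph is a tree. At most $k-1$ pieces have two or more elements, so there are at most $(|\mathcal S|+1)k$ pieces in total.

Root the tree at the top piece and assemble from the leaves. Where several pieces lie directly below one element, combine their assemblies two at a time, using one-element blocks without facts. This at most doubles the number of blocks. Each piece then has at most one assembly attached at each of its elements. ∎

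We next need a version of the random construction of hypergraphs of large girth (Erdős and Hajnal 1966; Feder and Vardi 1998). A point $(c,j)$ of $C\times\{1,\dots,N\}$ has *color* $c$.

**Lemma 12.** *Let $F_1,\dots,F_p$ be nonempty finite sets colored by a finite set $C$. Let $0<\delta\le1$ and $g\ge1$. For large $N$, there are families $H_i$ of injective color-preserving maps $F_i\to C\times\{1,\dots,N\}$ such that:*

1. *for each set $Y$ of at most $g$ points, the incidence graph between $Y$ and the images of all the maps is acyclic;*
2. *each set $U$ with at least $\delta N$ points of every color contains the image of a map from each $H_i$.*

*Proof.* Let $s=\max_i|F_i|$ and $K=\lceil8(|C|+1)\delta^{-s}\rceil$. For each $i$, draw $KN$ maps, choosing all their values independently and uniformly within the required colors.

For fixed $U$ and $i$, the number of maps into $U$ is binomial with mean at least $8(|C|+1)N$. By the Chernoff bound, it is below $N$ with probability at most $e^{-(|C|+1)N}$. There are at most $p2^{|C|N}$ pairs $(U,i)$. So, with probability tending to one, all these numbers are at least $N$.

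The expected number of non-injective maps is at most $pKs^2$. An incidence cycle through $\ell\ge2$ maps and $\ell$ points requires $\ell$ coincidences between disjoint pairs of random values. The expected number of such cycles is therefore at most $(pKNs^2)^\ell N^{-\ell}$, which does not depend on $N$.

By Markov's inequality, with probability tending to one, the total number of non-injective maps and of cycles with $\ell\le g$ is below $N$. Delete the non-injective maps and one map from each such cycle. Both properties then hold. ∎

The following lemma is the main step.

**Lemma 13.** *Let $m\ge2$, $k\ge1$ and $d\ge\log_2(\gamma k)$, where $d\in\mathbb N\cup\{\infty\}$. Let $(D,\vec a)$ be a witness that is not $(m,d)$-supported. Suppose that $k\le m$ or that $(D,\vec a)$ is an $m$-assembly. Then*
$$e_Q(k)\ge\begin{cases}\tfrac12\,2^{-|\Theta|}&\text{if }d=\infty,\\[2pt] \tfrac12\,(d+2)^{-|\Theta|}&\text{otherwise.}\end{cases}$$

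*Proof.* We color the elements $v$ of $D$. If $d=\infty$, the color of $v$ is the set of types of the $m$-assemblies that map to $(D,v)$. If $d$ is finite, the color records for each type the least Strahler number $j\le d$ of such an assembly, or that there is none. The set $C$ of colors used has size at most $2^{|\Theta|}$ or $(d+2)^{|\Theta|}$, respectively. The coloring has the following property.

> $(*)$ Suppose that $u$ and $v$ have the same color, and that an $m$-assembly with Strahler number at most $d$ maps to $(D,u)$. Then an $m$-assembly of the same type maps to $(D,v)$. If $d$ is finite, it can be chosen with no larger Strahler number.

Apply Lemma 12 to the single colored set $\mathrm{dom}(D)$, with $\delta=1/2$ and $g=k$. Let $H$ be the resulting family, and let $E=\bigcup_{h\in H}h(D)$. We claim that $h(\vec a)\notin Q_k(E)$ for every $h\in H$.

Suppose that $(E[Y],h(\vec a))$ is a witness with $|Y|\le k$. Choose a forest cover of $(D,\vec a)$, namely the single piece $D$ if $k\le m$, and the blocks of $D$ otherwise. Take the images of its pieces under all maps in $H$, restricted to $Y$. The new top piece comes from the old one via $h$.

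These pieces contain all facts of $E[Y]$, and each has at most $m$ elements. Their incidence graph arises from the forest in Lemma 12(1) by replacing the star around each map with a forest on the same points and new piece vertices. It is therefore acyclic. By Lemma 11, $(E[Y],h(\vec a))$ is an $m$-assembly with Strahler number at most $\log_2(\gamma k)\le d$.

Each block $F$ of this assembly has a color-preserving homomorphism $f_F$ to $D$. For a piece, invert the map that produced it. For the other blocks, which have no facts, choose any elements of the right colors. The homomorphism of the top block sends $h(\vec a)$ to $\vec a$. Different $f_F$ may disagree on a shared element, and we repair this from the leaves upward.

We show that each sub-assembly with top block $F$ can be replaced by one with the same top block and the same type that maps to $D$ by an extension of $f_F$. If $d$ is finite, the replacement does not increase the Strahler number.

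Consider a child attached at $y$. By induction, its replacement maps to some $(D,u)$, where $u$ has the color of $y$. The element $f_F(y)$ has this color too. By $(*)$, we can replace the child again so that it maps to $(D,f_F(y))$. Doing so for all children gives the required extension of $f_F$. Composition preserves the type, and monotonicity preserves the bound on the Strahler number.

At the top we obtain a witness showing that $(D,\vec a)$ is $(m,d)$-supported. This contradiction proves the claim.

Now let $|X|\le N/2$. By Lemma 12(2), some copy $h(D)$ avoids $X$. Then $h(\vec a)\in Q(E-X)\setminus Q_k(E)$. Since $E$ has at most $|C|N$ elements, $e_Q(k)\ge1/(2|C|)$. ∎

*Proof of Theorem 5.* The four definability conditions are exhaustive and mutually exclusive. Case 1 is immediate.

*Upper bounds in cases 2 and 3.* Let a monadic program with $c$ unary IDB predicates define $Q$. Let $t_i(v)$ be the set of these predicates derived for $v$ in $D$ within $i$ rounds. As in A.1, for each $L\ge1$ there is an $i<L$ such that $X=\{v\mid t_{i+1}(v)\ne t_i(v)\}$ has size at most $c|\mathrm{dom}(D)|/L$.

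On $D-X$, the assignment $t_i$ is closed under the non-goal rules, so it contains their least fixed point. Hence every tuple of $Q(D-X)$ has a derivation in $D$ of height at most $L$.

Such a derivation mentions $2^{O(L)}$ elements, which gives $e_Q(k)=O(1/\log k)$. If the program is piecewise linear with $d$ levels, the derivation consists of a path of at most $L$ nodes at the level of its root, with $O(L)$ derivations of lower level attached. By induction it has $O(L^d)$ nodes, which gives $e_Q(k)=O(k^{-1/d})$.

*Lower bound in case 4.* Given $k$, let $m=\max(k,2)$. By Lemma 10(a), some witness is not $(m,\infty)$-supported. Lemma 13 gives $e_Q(k)\ge2^{-|\Theta|-1}$.

*Lower bound in case 3.* Fix $m$ as in Lemma 10(a), and let $j=\lceil\log_2(\gamma k)\rceil$. By Lemma 10(b), some witness is not $(m,j)$-supported. A witness that is an $m$-assembly maps to it, and this assembly is not $(m,j)$-supported either. Lemma 13 gives $e_Q(k)=\Omega((\log k)^{-|\Theta|})$.

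*Lower bound in case 2.* Call a witness *minimal* if no proper induced substructure with the same tuple is a witness. Fix $m$ as in Lemma 10(a).

Since $Q\ne Q_k$, some answer is missed by $Q_k$. Take a witness that is an $m$-assembly mapping to this answer, and shrink it to a minimal witness. The result has more than $k$ elements, and it is still an $m$-assembly by Lemma 11.

Being a minimal witness is MSO-definable. For this paragraph, use types of a rank large enough to determine it. Choose a smallest $m$-assembly of each type with one distinguished element, and let $b$ bound their sizes. Put $b'=m(b+1)$. An assembly with more than $b'$ elements has a proper sub-assembly with more than $b$ elements, and a lowest one has at most $b'$. Replacing it by the chosen assembly of its type preserves being a minimal witness, and removes between $1$ and $b'$ elements.

By repetition, we obtain a minimal witness $(W,\vec w)$ with more than $k$ and at most $k+b'$ elements. As $\vec w\notin Q_k(W)$, at least one element must be deleted. So $e_Q(k)\ge1/(k+b')$. ∎

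### A.4 Proofs for Example 6

The first query is a UCQ. For the second, derivations of height $L$ mention $O(L)$ elements, so the upper bound argument gives $O(1/k)$. A path with $k+1$ elements that ends in $A$ gives $e_Q(k)\ge1/(k+1)$.

The third query has a monadic program, which gives the upper bound. For the lower bound, let $k\ge2$ and $L=\lceil\log_2k\rceil$. Let $D$ be the complete binary tree of depth $L$, with an $R$-child and an $S$-child at each inner node and $A$ at the leaves. Color it by depth, and form $E$ as in Lemma 13.

Any $k$ elements of $E$ induce a forest without parallel edges. Deriving $A$ at color $0$ within such a forest needs a complete binary tree of depth $L$, which has more than $k$ elements. So $Q_k$ misses all copied roots, and $e_Q(k)\ge1/(2L+2)$.

For the fourth query, a witness for a pair of distinct elements contains a simple $R$-path between them. In an $m$-assembly, this path stays within the top block. So the endpoints of a path with $m$ edges are not $(m,\infty)$-supported, and Lemma 10(a) applies. ∎

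### A.5 Proofs of Theorem 7 and Corollary 8

We use the interpolation form of the finite homomorphism preservation theorem (Rossman 2008, Section 5).

> Let $\mathcal K,\mathcal L$ be classes of finite relational structures and $\Phi$ an FO sentence. Suppose that every finite structure receiving a homomorphism from a member of $\mathcal K$ satisfies $\Phi$, and that every finite structure receiving a homomorphism from a finite model of $\Phi$ belongs to $\mathcal L$. Then some existential positive sentence holds throughout $\mathcal K$ and has all its finite models in $\mathcal L$.

*Proof of Theorem 7.* Let $\varphi(\vec x)$ approximate $Q$ with error at most $\varepsilon$, with its variables relativized to non-isolated elements. We write $|E|$ for the number of elements of $E$. Add an $n$-ary relation $B$ that marks tuples. If $n=0$, omit $B$ and regard the empty tuple as marked.

Let $\mathcal K$ consist of the pairs $(E,B)$ such that $E$ is a database and $B\cap Q(E-X)\ne\emptyset$ whenever $|X|\le\varepsilon|E|$. Let $\mathcal L$ consist of the pairs $(G,B')$ with $B'\cap Q(G)\ne\emptyset$. The class $\mathcal L$ is closed under homomorphisms.

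A *blow-up* of $G$ replaces each element by a nonempty finite set of copies. A tuple of copies is a fact exactly when the original tuple is. Let $\ell$ exceed $n$ plus the quantifier rank of $\varphi$.

Consider a blow-up with at least $\ell$ copies of each element, and a tuple of copies of $\vec u$ with the same equalities as $\vec u$. By an Ehrenfeucht–Fraïssé game, the truth of $\varphi$ at this tuple depends only on $(G,\vec u)$. It is expressed by an FO formula $\varphi^*(\vec x)$ over $G$, obtained by simulating the blow-up with exactly $\ell$ copies. Put
$$\Phi=\exists\vec x\,(B(\vec x)\wedge\varphi^*(\vec x)).$$
Since $\varphi$ is sound and a blow-up maps to $G$, all finite models of $\Phi$ are in $\mathcal L$.

Now let $f$ map $(E,B)\in\mathcal K$ homomorphically to $(G,B')$. Let $G'$ be the blow-up with $\ell+K|f^{-1}(u)|$ copies of each $u$, where $K$ is large. By assumption, there is a set $X'$ with
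$$|X'|\le\varepsilon(\ell|G|+K|E|)\quad\text{and}\quad Q(G'-X')\subseteq\varphi(G').$$
Let $X$ be the set of elements $v$ of $E$ such that all copies of $f(v)$ lie in $X'$. Then $K|X|\le|X'|$, so $|X|\le\varepsilon|E|+\varepsilon\ell|G|/K$. For large $K$, integrality gives $|X|\le\varepsilon|E|$. Hence there is a tuple $\vec a\in B\cap Q(E-X)$.

Choose one surviving copy of each element of $G$ that has one. Together with $f$, this gives a homomorphism $E-X\to G'-X'$. So $\varphi$ holds in $G'$ at a tuple of copies of $f(\vec a)$ with the same equalities as $f(\vec a)$. Thus $(G,B')\models\Phi$.

Rossman's theorem now gives a Boolean UCQ between $\mathcal K$ and $\mathcal L$, say with at most $k$ variables per disjunct. Every $(E,B)\in\mathcal K$ therefore has a substructure in $\mathcal L$ with at most $k$ elements, that is, $B\cap Q_k(E)\ne\emptyset$.

If some database $E$ showed that $e_Q(k)>\varepsilon$, then $(E,\,Q(E)\setminus Q_k(E))$ would belong to $\mathcal K$. This is a contradiction. ∎

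*Proof of Corollary 8.* If (1) holds, each $Q_{\mathcal P,N(\vec x)}$ has FO approximations of arbitrarily small error. Then (2) follows from Lemma 4 and Theorems 5 and 7.

Conversely, let $\mathcal T$ have $s$ names. For each name $N$, use Theorem 5 to choose a UCQ $\varphi_N$ that approximates $Q_{\mathcal P,N(\vec x)}$ with error at most $\varepsilon/s$. Take the assertions $\varphi_N\leadsto N$ and the axioms $N\sqsubseteq N$. All generated facts are entailed, so this is a sound CQ-approximation.

Given $D$, delete the union of the $s$ sets provided by the $\varphi_N$. By monotonicity, every atomic certain answer over the remaining database is generated from $D$. A quantifier-free CQ is entailed exactly when all its atoms are, which gives (1). ∎

### A.6 Proof of Theorem 9

An $\mathcal{ALCHI}$ TBox and a UCQ can be translated effectively into monadic disjunctive Datalog (Bienvenu et al. 2014). Substituting the source UCQs gives such a program $\Gamma$ for $Q=Q_{\mathcal P,q}$, and hence an MSO definition of $Q$. The programs $\Pi_m$ are computable, by generating assemblies until no new type appears.

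Let $w\ge2$ bound both the arities in $\mathcal S$ and the number of variables in a rule of $\Gamma$. Put $t=w+n$. We use the following results.

- **(F1)** Containment of monadic disjunctive Datalog programs of any arity is decidable (Bourhis and Lutz 2016).
- **(F2)** MSO satisfiability over finite structures of a given treewidth is decidable (see Courcelle and Engelfriet 2012).
- **(F3)** Let $\psi(M)$ be an MSO formula with additional atoms $|Y|\le M$ that occur only positively. It is decidable whether some $M\in\mathbb N$ makes $\psi(M)$ true in all finite labeled binary trees (Colcombet and Löding 2010).
- **(F4)** Let an operator on sets be defined by an MSO formula positive in the recursion variable. It is decidable whether its least fixed point is reached in a bounded number of steps over a given MSO-definable class of trees (Blumensath, Otto, and Weyer 2014).

Both (F3) and (F4) transfer to finite structures of bounded treewidth through the usual encoding by labeled binary trees. Each element is represented by its own node, so cardinalities are preserved. For a recursion over several sets, we reserve one node for each pair of an element and a set variable.

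The next lemma uses the majority argument of Feder and Vardi (1998).

**Lemma 14.** *If $Q$ is definable by a monadic program, then every witness receives a homomorphism from a witness of treewidth at most $t$.*

*Proof.* Fix $m$ as in Lemma 10(a). Let $(D,\vec a)$ be a witness, let $A$ be the set of entries of $\vec a$, and let $C=\mathrm{dom}(D)\setminus A$. We may assume that $C\ne\emptyset$.

Apply Lemma 12 to all nonempty sets $F\subseteq C$ with $|F|\le w$, each element being its own color. Use $g=m$ and $\delta=2^{-c}$, where $c$ is the number of unary non-goal IDB predicates of $\Gamma$. Extend each map by the identity on $A$, and let $E$ be the union of all the copies $h(D[F\cup A])$. Projection to colors maps $(E,\vec a)$ to $(D,\vec a)$.

We claim that $(E,\vec a)$ is a witness. Otherwise, $E$ expands to a model of $\Gamma$ without $\mathsf{goal}(\vec a)$. Give each $v\in C$ the most frequent set of unary non-goal IDB predicates among the points of color $v$. Keep the values on $A$ and those of nullary predicates, and make $\mathsf{goal}$ false only at $\vec a$.

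A rule instance violated in this expansion of $D$ mentions at most $w$ elements outside $A$. By Lemma 12(2), it has a copy in $E$ with the same IDB values, and this copy is violated too. So $D$ expands to a model of $\Gamma$ without $\mathsf{goal}(\vec a)$, a contradiction.

Hence some witness that is an $m$-assembly maps to $(E,\vec a)$. Replace each block by a fresh copy of its image, attaching the children at the corresponding elements. The original assembly maps to the new one, so the new one is a witness. It still maps to $(E,\vec a)$.

By Lemma 12(1), each new block has a tree decomposition whose bags consist of elements of $A$ and at most $w$ others. Gluing at single elements preserves this bound on treewidth. ∎

**Lemma 15.** *It is decidable whether there is an $m$ such that all witnesses of treewidth at most $t$ are $(m,\infty)$-supported.*

*Proof.* Using (F2), compute the set $\Theta_t\subseteq\Theta$ of types realized in treewidth at most $t$, and a representative of each. Write $\sigma\oplus\tau$ for the type obtained by gluing two representatives at their distinguished elements.

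Let $D$ have treewidth at most $t$. For a set $Y$ of elements and a partial map $\lambda:Y\to\Theta_t$, let $D[Y,\lambda]$ be $D[Y]$ with the representative of $\lambda(y)$ attached at each $y$ where $\lambda$ is defined. This is an MSO transduction. So the types of its pointed versions are effectively MSO-definable from $D$, $Y$ and $\lambda$ (Courcelle and Engelfriet 2012).

For a family of sets $Z=(Z_\sigma)_{\sigma\in\Theta_t}$, say that $\lambda$ *follows* $Z$ if $y\in Z_{\lambda(y)}$ wherever $\lambda$ is defined. Call $Z$ *$M$-closed* if

1. $Z_\sigma\cap Z_\tau\subseteq Z_{\sigma\oplus\tau}$ for all $\sigma,\tau$; and
2. $x\in Z_\sigma$ whenever $x\in Y$, $|Y|\le M$, $\lambda$ follows $Z$, and $(D[Y,\lambda],x)$ has type $\sigma$.

Let $\psi(M)$ state the following: if $(D,\vec a)$ is a witness, then for every $M$-closed $Z$ there are a set $Y$ with $|Y|\le M$ and a map $\lambda$ following $Z$ such that $(D[Y,\lambda],\vec a)$ is a witness. Both cardinality bounds occur positively.

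We show that, for $M\ge2$, a witness of treewidth at most $t$ satisfies $\psi(M)$ iff it is $(M,\infty)$-supported. The lemma then follows from (F3).

Suppose that $\psi(M)$ holds. Let $Z_\sigma$ consist of the elements to which an $M$-assembly of type $\sigma$ maps. This family is $M$-closed. Take $Y$ and $\lambda$ as provided by $\psi(M)$, and replace the representatives in $D[Y,\lambda]$ by such assemblies. The result is an $M$-assembly that is a witness and maps to $(D,\vec a)$.

Conversely, take a witness that is an $M$-assembly mapping to $(D,\vec a)$. Replace each block by a fresh copy of the substructure of $D$ induced by its image. The result is still a witness, and all its sub-assemblies have treewidth at most $t$.

Let $Z$ be $M$-closed. By induction, the distinguished element of each proper sub-assembly of type $\sigma$ maps into $Z_\sigma$. Here we use (1) to combine the children attached at one element, and then (2). The top block supplies the required $Y$ and $\lambda$. ∎

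*Proof of Theorem 9.* We separate the cases in three steps.

*Recognizing case 4.* Apply Lemma 15. If no such $m$ exists, case 4 holds by Lemma 10(a). Otherwise, run two searches in parallel:

- using (F1), search for an $m$ with $Q\subseteq\Pi_m$;
- using (F2), search for a witness that receives no homomorphism from any witness of treewidth at most $t$.

The second test is effective because mapping to a fixed structure is MSO-definable.

If $Q$ has a monadic program, the first search succeeds, and the second does not by Lemma 14. If $Q$ has none, the first search fails. The second then succeeds, since otherwise the $m$ from Lemma 15 would work for all witnesses. From now on, assume that we have found an $m$ with $Q=\Pi_m$.

*Recognizing case 1.* Every witness receives a homomorphism from a witness of treewidth at most $m$. So $Q$ is a UCQ iff, for some $M$, all witnesses $(D,\vec a)$ of treewidth at most $m$ satisfy
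$$\exists Y\,(|Y|\le M\wedge\vec a\in Q(D[Y])).$$
This is decidable by (F3).

*Separating cases 2 and 3.* The query $Q$ has a piecewise linear monadic program iff, for some finite $d$, all witnesses of treewidth at most $m$ are $(m,d)$-supported. One direction follows from Lemma 10(b). For the other, if no $d$ works, then the lower bound proof for case 3 applies, and it excludes the polynomial upper bound of a piecewise linear program.

For a set $Z$ of facts $T_\sigma(v)$, let $\Lambda(Z)$ be the least set $Z'$ with the following property. The head of a non-goal rule instance of $\Pi_m$ is in $Z'$ whenever all its $T_\sigma$-premises lie in $Z$, except for at most one occurrence, which lies in $Z'$. The operator $\Lambda$ is defined by an MSO formula positive in $Z$. By induction, $\Lambda^{j+1}(\emptyset)$ consists of the facts that have a derivation with Strahler number at most $j$.

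Let $\Lambda'(Z)$ be the set of all facts $T_\sigma(v)$ if $(D,\vec a)$ is not a witness, or if some instance of a goal rule with head $\mathsf{goal}(\vec a)$ has all its $T_\sigma$-premises in $Z$. Otherwise let $\Lambda'(Z)=\Lambda(Z)$. This operator is also MSO-definable and positive in $Z$.

On a non-witness, its iteration stops after one step. On a witness, let $j$ be the first stage of $\Lambda$ that contains the premises of such a goal rule instance. The iteration of $\Lambda'$ stops after $j$ or $j+1$ steps, and the least $d$ for which the witness is $(m,d)$-supported is $j-1$ or $j$. So a uniform $d$ exists iff $\Lambda'$ is bounded on structures of treewidth at most $m$. This is decidable by (F4). ∎
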